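# Density estimation under long-range dependence: a two-term approximation over all bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csörgő and Mielniczuk proved that, under Gaussian subordination with long memory and for sufficiently large bandwidths, the kernel density process converges weakly to a random multiple of a fixed function. We determine the distribution of what this limit leaves out. Let the density be bounded, the kernel Lipschitz with compact support, and the bandwidth between $(\log n)^C/n$ and $(\log n)^{-C}$, where $C$ depends on the covariances. We show that the centered estimator, less its long-memory Hermite terms, is approximated by a smoothed white noise independent of the low frequencies of the Gaussian sequence. The approximation is for the probability of staying between two curves, and it is uniform in the curves. If the density and the limiting function are uniformly continuous, it gives the limit law of the maximal deviation at the critical bandwidth, and necessary and sufficient conditions in the above range for the original conclusion. It also gives a data-driven bandwidth for which that conclusion holds whenever it holds for some deterministic bandwidth in the range.

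*Key words and phrases.* Long-range dependence, kernel density estimators, Gaussian approximation, Hermite expansion, bandwidth selection.

## 1. Introduction and results

Let $\{Z_j\}$ be a stationary Gaussian sequence of standard normal variables with covariances $r(k)=k^{-\alpha}L(k)$, $k\ge1$. Here $0<\alpha<1$, and $L$ is slowly varying and eventually positive. We observe $X_j=G(Z_j)$, $1\le j\le n$, for a Borel function $G$, and write $Z=Z_1$, $X=X_1$. *Throughout, $X$ has a bounded density $f$, and $K$ is a Lipschitz function with integral 1 that vanishes outside $(-1,1)$.* Any other compact support only rescales the bandwidth. Put $K_b(s)=K(s/b)/b$, $\kappa_1=\int|K|$ and $\kappa_2=(\int K^2)^{1/2}$, and let $\|\cdot\|$ be the supremum norm on $\mathbb R$. The kernel estimator is $f_{n,b}(x)=n^{-1}\sum_{j=1}^nK_b(x-X_j)$, and $f_n=f_{n,b_n}$.

With $H_q$ the $q$th Hermite polynomial, set
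$$J_q(x)=E\big(H_q(Z)I\{X\le x\}\big),\qquad \bar H_{qn}=\frac1{q!\,n}\sum_{j=1}^nH_q(Z_j),\qquad q\ge1.$$
Let $m$ be the least $q$ with $J_q\not\equiv0$, and let $a_n^2=\operatorname{Var}(m!\bar H_{mn})$. If $m\alpha<1$, then $a_n^2$ is asymptotic to a positive multiple of $n^{-m\alpha}L^m(n)$, and $Y_{mn}=\bar H_{mn}/a_n$ converges in distribution to a nondegenerate variable $Y_m$ [Dobrushin and Major (1979), Taqqu (1979)].

Assuming that $m\alpha<1$ and that $J_m'$ is bounded and uniformly continuous, Csörgő and Mielniczuk (1995, Theorem 1) proved that
$$D_n:=(f_n-f)/a_n\to_{\mathscr D}J_m'\,Y_m\quad\text{in the supremum norm.}\tag{1.1}$$
They require a $C^1$ kernel of order $\ell\ge2$ and a bounded $f^{(\ell)}$. For $b_n=n^{-\theta}$, their conditions allow at most
$$m\alpha/(2\ell)<\theta<\min(2\alpha,1-m\alpha)/2.\tag{1.2}$$
The limit in (1.1) is one-dimensional and carries no trace of the local fluctuations of $f_n$. Our aim is to replace (1.1) by an approximation that contains these fluctuations and holds for nearly all bandwidths.

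Put $J'_{qn}(x)=\int K_{b_n}(x-y)\,dJ_q(y)$ and
$$R_n(x)=\sqrt{nb_n}\,\Big\{f_n(x)-Ef_n(x)-\sum_{1\le q\le1/\alpha}J'_{qn}(x)\bar H_{qn}\Big\}.$$
We compare this remainder with the continuous Gaussian process
$$W_n(x)=\sqrt{b_n}\int K_{b_n}(x-y)\sqrt{f(y)}\,dW(y),$$
where $W$ is a two-sided Brownian motion independent of $\{Z_j\}$. In Section 2 we fix a constant $\delta>0$ that depends only on $r$. A bandwidth is called *admissible* if
$$T_n:=\min(1/b_n,\ nb_n)\ge(\log n)^{1/\delta}.$$

**PROPOSITION 1.** *Uniformly over admissible bandwidths,*
$$P\big\{\|R_n\|>25\kappa_2\sqrt{\|f\|\log n}\big\}=O(n^{-5}).$$

A *band* is any pair of functions $u,v:\mathbb R\to[-\infty,\infty]$. For continuous processes $U$ and $U'$, we write $U\approx U'\ [\eta,\varepsilon]$ if
$$P\{u\le U\le v\text{ on }\mathbb R\}\le P\{u-\eta\le U'\le v+\eta\text{ on }\mathbb R\}+\varepsilon$$
for every band, and the same holds with $U$ and $U'$ interchanged.

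Let $V_j$ be the part of the spectral representation of $Z_j$ that comes from the frequencies in $[-n^{-1/2},n^{-1/2}]$, and let $\mathscr F_n=\sigma(V_j:j\in\mathbb Z)$. An *$\mathscr F_n$-band* is a random band for which $\sup_\Delta u$ and $\inf_\Delta v$ are $\mathscr F_n$-measurable for every interval $\Delta$. Finally, put
$$\beta_n=(Ef_n-f)/a_n,\qquad \lambda_n=1/(a_n\sqrt{nb_n}).$$
Our main result is the following.

**THEOREM 1.** *Let $b_n$ be admissible.*

(a) *For all large $n$,*
$$R_n\approx W_n\quad[T_n^{-\delta},\,T_n^{-\delta}],\tag{1.3}$$
*and the two inequalities meant by* (1.3) *hold for all $\mathscr F_n$-bands as well.*

(b) *Suppose that $m\alpha<1$ and that $J_m'$ is bounded and uniformly continuous. Take $Y_m$ independent of $W$. Then, for some $\varepsilon_n\to0$,*
$$D_n\approx\beta_n+J_m'Y_m+\lambda_nW_n\quad[\varepsilon_n+\lambda_nT_n^{-\delta},\,\varepsilon_n].\tag{1.4}$$

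Part (a) needs no smoothness of $f$, $G$ or the $J_q$. It also needs no spectral density, so $\{Z_j\}$ may be deterministic in the sense of prediction theory. For $b_n=n^{-\theta}$, $0<\theta<1$, its errors are negative powers of $n$. They are always at most $1/\log n$, which is below the scale on which the maximum of $W_n$ fluctuates. Hence limit laws of the Bickel and Rosenblatt (1973) type pass from $W_n$ to $R_n$.

The competition between the two random terms in (1.4) is decided by $\gamma_n=\lambda_n\sqrt{2\log(1/b_n)}$. In the next two theorems $f$ is uniformly continuous, so $D_n$ and its limit lie in the separable space of continuous functions vanishing at infinity.

**THEOREM 2.** *Let the conditions of Theorem* 1(b) *hold, with $b_n$ admissible, and let $f$ be uniformly continuous.*

(a) *If $\|\beta_n\|\to0$ and $\gamma_n\to\gamma<\infty$, then*
$$\|D_n\|\to_{\mathscr D}\sup_{x\in\mathbb R}\Big\{|J_m'(x)Y_m|+\gamma\kappa_2\sqrt{f(x)}\Big\}.$$
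*If $\gamma_n\to\infty$ and $\|\beta_n\|=o(\gamma_n)$, then $\|D_n\|/\gamma_n\to_P\kappa_2\|f\|^{1/2}$.*

(b) *The convergence* (1.1) *holds if and only if*
$$\|\beta_n\|\to0\quad\text{and}\quad\frac{n^{1-m\alpha}L^m(n)\,b_n}{\log n}\to\infty.\tag{1.5}$$
*In that case $\|D_n-J'_{mn}Y_{mn}\|\to0$ almost surely.*

The hypotheses of Csörgő and Mielniczuk make $f$ and $f'$ bounded and $b_n$ admissible, and they imply (1.5). Thus part (b) contains their theorem, including its almost sure statement. It widens (1.2) to $m\alpha/(2\ell)<\theta<1-m\alpha$. For $m=1$, $\ell=2$ and $\alpha=0.1$, for example, the range $0.025<\theta<0.1$ becomes $0.025<\theta<0.9$.

They also observed that choosing a permissible bandwidth calls for knowledge of $\alpha$, $m$ and the smoothness of $f$. A rule of the type introduced by Goldenshluger and Lepski (2011) removes this need. Let $\mathscr B_n$ consist of the multiples of $n^{-3}$ in $[e^{\sqrt{\log n}}/n,\ e^{-\sqrt{\log n}}]$. Put
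$$w(b)=26(1+\kappa_1)\kappa_2\Big(\frac{\|f_{n,1/\sqrt n}\|\log n}{nb}\Big)^{1/2},$$
$$\Psi(b)=w(b)+\max_{b'\in\mathscr B_n}\big(\|K_b*f_{n,b'}-f_{n,b'}\|-w(b')\big)_+,$$
and let $\hat b_n$ be the smallest minimizer of $\Psi$ on $\mathscr B_n$. It depends only on $K$ and the data.

**THEOREM 3.** *Let $m\alpha<1$, and let $f$ and $J_m'$ be bounded and uniformly continuous. If* (1.1) *holds for some deterministic admissible sequence $b_n$, then $(f_{n,\hat b_n}-f)/a_n\to_{\mathscr D}J_m'Y_m$ in the supremum norm.*

Theorem 1 compares probabilities and does not assert a pathwise coupling. We have not tried to optimize $\delta$ or the constants 25 and 26.

The change from noncentral to central limits as the bandwidth decreases is known at fixed points; see Ho (1996) and, for linear processes, Wu and Mielniczuk (2002). Hall, Lahiri and Truong (1995) study bandwidth choice in the present model under squared error. The constant $\kappa_2\|f\|^{1/2}$ in Theorem 2(a) is the one for independent data [Giné and Guillou (2002)].

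The closest uniform result that we know is Theorem 2.3 of Liu and Wu (2010), which extends a result of Ho and Hsing (1996). It concerns a weighted maximal deviation over a compact interval, for linear processes with a smooth innovation density. They obtain a half-normal limit under the case $m=1$ of the second condition in (1.5). They obtain a Gumbel limit for smaller bandwidths, under conditions that force $\alpha>\sqrt3-1$ when $b_n$ is a power of $n$. The critical range is not treated there. Their martingale argument uses conditional densities given the past, which need not exist in our model. Theorem 1(a) covers every $\alpha$, every Hermite rank and every band, on both sides of the critical bandwidth and at it.

Several ingredients of the proof are borrowed. We use Bernstein's blocks, and the replacement of an exponential by a product as in McLeish (1974). Inequality (2.5) is a conditional, growing-order relative of the moment bounds of Taqqu (1977) and Bardet and Surgailis (2013). Milesis and Zheng (2026) combine such bounds with residue classes and estimates like (2.4) to prove maximal inequalities. The truncated inclusion–exclusion argument follows Even, Goldreich, Luby, Nisan and Veličković (1998). The main new step is the relative error bound (2.13), which comes from the exact identity (2.11).

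## 2. Proofs

Write $b=b_n$ and $T=T_n$, so that $n\ge T^2$. Constants $C$ may vary from line to line. They never depend on $n$, $b$, the band or the parameter $N$ below. Inequalities are asserted for $n\ge n_0$, where $n_0$ is uniform in the same sense. For random variables, $\|\cdot\|_s$ is the $L^s$ norm.

Put $\alpha_0=\alpha/3$. Since $|r(k)|\le Ck^{-2\alpha_0}$, we have
$$|r(k)|\le Ck^{-\alpha_0},\qquad\|\bar H_{qn}\|_2\le Cn^{-\alpha_0},\qquad EV_j^2\le Cn^{-\alpha_0}.\tag{2.1}$$
For the last bound take $k=\lfloor\sqrt n\rfloor$. Then $|k^{-1}\sum_{j=1}^ke^{ij\omega}|\ge1/2$ for $|\omega|\le n^{-1/2}$, so $EV_j^2\le4E\bar H_{1k}^2$. Also $\rho:=\sup_{k\ge1}|r(k)|<1$, because $r(k)\to0$ and $|r(k)|=1$ would imply $|r(jk)|=1$ for all $j$.

We use three general facts. The first is Nelson's (1973) hypercontractivity. The operator $\mathsf O_tg(z)=Eg(tz+\sqrt{1-t^2}Z)$, for which $\mathsf O_tH_q=t^qH_q$, satisfies $\|\mathsf O_tg(Z)\|_s\le\|g(Z)\|_2$ if $s\ge2$ and $t^2(s-1)\le1$. Likewise, a polynomial $\Pi$ of degree $q$ in jointly Gaussian variables satisfies $\|\Pi\|_s\le s^{q/2}\|\Pi\|_2$.

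The second is a case of Theorem 1(i) of Chen, Dafnis and Paouris (2015). If $\zeta_1,\dots,\zeta_k$ are jointly Gaussian standard normal variables whose covariance matrix has no eigenvalue above $s$, then for Borel sets $F_i$,
$$P\{\zeta_i\in F_i\text{ for all }i\}\le\prod_iP\{\zeta_i\in F_i\}^{1/s}.\tag{2.2}$$

Third, suppose that any $k\le N$ of the indicators $I_1,\dots,I_J$ equal 1 simultaneously with probability at most $\pi^k$. Then
$$\|I_1+\dots+I_J\|_N\le J\pi+N.\tag{2.3}$$
This follows by expanding the $N$th power, since an $N$-set has at most $\binom NkN^{N-k}$ partitions into $k$ parts.

*Functions with small support.* Fix $B\ge1$, and let $\mathscr G$ be the class of Borel functions $g$ with $|g|\le B$ and $P\{g(Z)\ne0\}\le Bb$. We take $B$ so large that $\mathscr G$ contains, for all $x$,
$$g_x=K\big((x-G(\cdot))/b\big)\quad\text{and}\quad\dot g_x=K'\big((x-G(\cdot))/b\big).$$
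Let $p=\lceil12/\alpha_0\rceil$ and $c_q(g)=Eg(Z)H_q(Z)$, and define
$$\bar g=g-\sum_{q=0}^p\frac{c_q(g)}{q!}H_q,\qquad\xi_j(g)=\frac{\bar g(Z_j)}{\sqrt{nb}},\qquad S(g)=\sum_{j=1}^n\xi_j(g).$$
Put $\Sigma(g,g')=Eg(Z)g'(Z)/b$.

Let $N$ be any even integer with $N\ge\log n$ and $N^A\le T$, and put
$$M=N^{\lceil5/\alpha_0\rceil}\ge N^{15},\qquad Q=M^4.$$
Here $A\ge2p$ is a constant that depends only on $\alpha$ and $\rho$. Finitely many times below, a fixed power of $N$ must be dominated by a fixed positive power of $T$, and $A$ is chosen large enough for these. Hölder's inequality with exponent $\log n$, hypercontractivity and $b\ge1/n$ give, for $g\in\mathscr G$ and $q\le p$,
$$|c_q(g)|\le Cb(\log n)^{q/2},\qquad\|g(Z)-\bar g(Z)\|_N\le CbN^p.\tag{2.4}$$
Moreover $\|\bar g(Z)\|_N\le C$ and $\|\xi_j(g)\|_2\le C/\sqrt n$.

*Separated products.* Call a set of indices *separated* if its elements differ by at least $M$. We claim that for $\mathcal J\subset\{1,\dots,n\}$ and $1\le k\le N$,
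$$\sum_{\mathcal A}\Big\|E\Big(\prod_{j\in\mathcal A}\xi_j(g_{\mathcal A,j})\,\Big|\,\mathscr F_n\Big)\Big\|_{N/k}\le\Big(\frac CM\sqrt{\frac{|\mathcal J|}n}\Big)^k.\tag{2.5}$$
The sum is over the separated $k$-subsets $\mathcal A$ of $\mathcal J$, and the $g_{\mathcal A,j}\in\mathscr G$ are arbitrary.

Fix $\mathcal A$. Let $\ell_j\le n$ be the distance from $j$ to the rest of $\mathcal A$, with $\ell_j=n$ if $k=1$. Put $\epsilon_j=C_0N\ell_j^{-\alpha_0}$. For $C_0$ large, (2.1) shows that
$$\operatorname{Cov}(Z_j-V_j:j\in\mathcal A)-\operatorname{diag}(1-\epsilon_j)$$
is diagonally dominant with nonnegative diagonal, and hence positive semidefinite. Since $\ell_j\ge M$, we also have $N\epsilon_j\le\ell_j^{-\alpha_0/2}$.

The variables $Z_j-V_j$ are independent of $\mathscr F_n$. On an enlarged space we may therefore write $Z_j=\sqrt{1-\epsilon_j}\,\zeta_j+\sqrt{\epsilon_j}\,Z_j'$ for $j\in\mathcal A$. Here each $Z_j'$ is standard normal, and the $\zeta_j$ are independent standard normal variables, independent of $\mathscr F_n$ and the $Z_j'$ together. Integrating out the $\zeta_j$ turns each factor $\bar g(Z_j)$ into $\mathsf O_{\sqrt{\epsilon_j}}\,\bar g(Z_j')$. By hypercontractivity, its $L^N$ norm is at most
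$$\|\mathsf O_{\sqrt{N\epsilon_j}}\,\bar g(Z)\|_2\le(N\epsilon_j)^{p/2}\|\bar g(Z)\|_2\le\ell_j^{-3}\|\bar g(Z)\|_2.$$
By Hölder's inequality, the term of $\mathcal A$ in (2.5) is at most $(C/\sqrt n)^k\prod_j\ell_j^{-3}$. This settles the case $k=1$.

For $k\ge2$, link every element of $\mathcal A$ to one of its nearest neighbors. The links split $\mathcal A$ into at most $k/2$ runs, and
$$\prod_j\ell_j^{-3}\le M^{-k}\prod_{\text{links}}(\text{length})^{-2}.$$
The set $\mathcal A$ is determined by the pattern of links, the first elements of the runs and the lengths of the links. Summing over these gives $\sum_{\mathcal A}\prod_j\ell_j^{-3}\le M^{-k}\,2^k\,|\mathcal J|^{k/2}\,2^k$, which proves (2.5).

*Rough moment bounds.* Any $N$ or fewer of the $Z_j$ with separated indices have covariance eigenvalues at most $1+1/N$. Since $b^{-1/N}\le e$, (2.2) and (2.3) give, for separated $\mathcal J$,
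$$\Big\|\sum_{j\in\mathcal J}I\{g(Z_j)\ne0\}\Big\|_N\le C(|\mathcal J|b+N).\tag{2.6}$$
Next fix $1\le i<Q$, and take at most $N$ pairs $(Z_j,Z_{j+i})$ with $j$ in one residue class modulo $2Q$. Their joint covariance eigenvalues are at most $1+\rho+CNQ^{-\alpha_0}\le(3+\rho)/2$. Define $c>0$ by $1+c=4/(3+\rho)$. Applying (2.2) and (2.3) to each class gives
$$\Big\|\sum_{j=1}^{n-i}I\{g(Z_j)g'(Z_{j+i})\ne0\}\Big\|_N\le C(nb^{1+c}+NQ),\qquad g,g'\in\mathscr G.\tag{2.7}$$

For separated $\mathcal J$ put $s=\sum_{\mathcal J}\xi_j(g)$ and $z=(\sum_{\mathcal J}\xi_j(g)^2)^{1/2}$. Let $e_N$ be the $N$th elementary symmetric function of these $\xi_j(g)$. By (2.4) and (2.6), $\|z\|_N^2\le C(|\mathcal J|/n+N/T)$. As power series,
$$\prod_{j\in\mathcal J}(1+t\xi_j(g))=e^{ts}\sum_{k\ge0}z_kt^k,\qquad z_0=1,\quad|z_k|\le z^k.$$
Indeed, the last series is majorized coefficientwise by $\exp(\sum_{k\ge1}z^kt^k/k)=1/(1-zt)$. Comparing coefficients of $t^N$, we get
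$$Es^N\le N!\,|Ee_N|+\sum_{k=1}^N(N\|z\|_N)^k\|s\|_N^{N-k}.$$
So either $\|s\|_N\le3N\|z\|_N$ or $Es^N\le2N!\,|Ee_N|$. In view of (2.5), in both cases
$$\Big\|\sum_{j\in\mathcal J}\xi_j(g)\Big\|_N\le CN\Big(\frac{|\mathcal J|}n+\frac NT\Big)^{1/2}.\tag{2.8}$$

*Blocks.* Let $\mathcal J_0$ consist of the $j\le n$ that are congruent to one of $1,\dots,M$ modulo $Q$. The remaining indices form at most $2n/Q$ blocks of consecutive integers. Let $y_l(g)$ be the sum of the $\xi_j(g)$ over the $l$th block, and $S^0(g)$ their sum over $\mathcal J_0$. Applying (2.8) to residue classes modulo $M$ and modulo $Q$ gives
$$\|S(g)\|_N\le CNM,\qquad\|S^0(g)\|_N\le CN/M.$$
We claim further that
$$\Big\|\sum_ly_l(g)y_l(g')-\Sigma(g,g')\Big\|_{N/2}\le CM^{-3},\qquad g,g'\in\mathscr G.\tag{2.9}$$

First replace $y_l(g)$ by $y_l^\circ(g)$, the block sum of $g(Z_j)/\sqrt{nb}$. We have $gg'/B\in\mathscr G$ and
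$$\frac1{nb}\sum_{j=1}^n(gg')(Z_j)-\Sigma(g,g')=\frac{S(gg')}{\sqrt{nb}}+\sum_{q=1}^p\frac{c_q(gg')}b\bar H_{qn}.$$
The $L^N$ norm of this expression is at most $C(NM/\sqrt T+N^pn^{-\alpha_0})$. By (2.6), deleting the terms with $j\in\mathcal J_0$ costs at most $C(M/Q+MN/T)$. By (2.7), the off-diagonal terms within blocks contribute at most $CQ(b^c+NQ/T)$. All three bounds are at most $CM^{-3}$, so (2.9) holds for the $y_l^\circ$. By (2.4),
$$\Big\|\sum_l\big(y_l(g)-y_l^\circ(g)\big)^2\Big\|_{N/2}\le CQbN^{2p}\le M^{-6},$$
and the Cauchy–Schwarz inequality yields (2.9).

*An exact identity.* Take $d\le N$ functions in $\mathscr G$. Let $S$, $S^0$ and $y_l$ now denote the corresponding vectors in $\mathbb R^d$, and $\Sigma$ the corresponding matrix. Write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^d$. Let $\Gamma$ be centered normal with covariance $\Sigma$, independent of $\{Z_j\}$. Consider the formal power series in $t\in\mathbb R^d$
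$$\Xi(t)=\prod_l(1+t\cdot y_l),\qquad\bar\Xi=E(\Xi\mid\mathscr F_n),\qquad\Theta=e^\Lambda,$$
$$\Lambda(t)=-t\cdot S^0+\frac12\Big(t\cdot\Sigma t-\sum_l(t\cdot y_l)^2\Big)+\sum_{k\ge3}\frac{(-1)^{k-1}}k\sum_l(t\cdot y_l)^k.$$
For a series $F$, let $[F]_k$ be the sum of the absolute values of its coefficients of degree $k$. Both $\bar\Xi$ and $\Theta$ have constant term 1, and we claim that
$$\|[\bar\Xi]_k\|_{N/k}\le N^{-3k},\qquad\|[\Theta]_k\|_{N/k}\le N^{-3k},\qquad1\le k\le N.\tag{2.10}$$

Indices from different blocks are separated, so (2.5) bounds the first norm by $(Cd/M)^k$. For the second, we have
$$\|[\Lambda]_1\|_N\le CdN/M,\qquad\|[\Lambda]_2\|_{N/2}\le Cd^2M^{-3}.$$
For $k\ge3$ we use $[\Lambda]_k\le(\max_l|y_l|)^{k-2}\sum_l|y_l|^2$, together with
$$\big\|\max_l|y_l|\big\|_N\le Cn^{1/N}dQ/\sqrt T\le M^{-3},\qquad\Big\|\sum_l|y_l|^2\Big\|_{N/2}\le Cd^2.$$
Thus $\|[\Lambda]_k\|_{N/k}\le(CN^2/M)^k$ for all $k\le N$. Now $[\Theta]_k$ is at most the sum of $\prod_i[\Lambda]_{k_i}$ over the $2^{k-1}$ compositions $k=k_1+k_2+\cdots$. Hölder's inequality and $M\ge N^{15}$ give (2.10).

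By construction, $e^{t\cdot S}\Theta(t)=e^{t\cdot\Sigma t/2}\Xi(t)$. Substitute the gradient $\nabla$ for $t$, apply both sides to a polynomial $\Pi$, and evaluate at the origin. Only finitely many terms are nonzero. The operator $e^{S\cdot\nabla}$ translates by $S$, and $e^{\nabla\cdot\Sigma\nabla/2}$ averages over translations by $\Gamma$. Hence, if $\Pi$ has bounded $\mathscr F_n$-measurable coefficients,
$$E\big[(\Theta(\nabla)\Pi)(S)\big]=E\big[(\bar\Xi(\nabla)\Pi)(\Gamma)\big].\tag{2.11}$$

We draw two consequences. First, let $d=1$ and $\Pi(s)=s^N$. By (2.10) and (2.11),
$$ES^N\le\sum_{k=1}^NN^{-2k}\|S\|_N^{N-k}+\sum_{k=0}^NN^{-2k}\|\Gamma\|_N^{N-k}.$$
If $\|S\|_N\ge1$, the first sum is at most $ES^N/2$. Therefore
$$\|S(g)\|_N\le2\max\big(1,\sqrt{N\Sigma(g,g)}\big)\le C\sqrt N,\qquad g\in\mathscr G.\tag{2.12}$$

Second, let $\phi:\mathbb R^d\to[0,1]$ be a smooth, $\mathscr F_n$-measurable random function. Suppose that, for every $k$, each partial derivative of order $k$ is bounded in absolute value by $\tau^k\phi$, where $\tau$ is a number with $\tau d\le N^{1/3}$. Then
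$$|E\phi(S)-E\phi(\Gamma)|\le N^{-1}E\phi(\Gamma)+4e^{-N}.\tag{2.13}$$

To prove this, let $\Pi$ be the Taylor polynomial of $\phi$ of degree $N-1$ at the origin. Corresponding derivatives of $\Pi$ and $\phi$ of order $k<N$ differ at $s$ by at most $\tau^N|s|^{N-k}/(N-k)!$. By (2.10) and (2.12), replacing the former by the latter on either side of (2.11) causes an error of at most
$$\tau^N\sum_{k<N}N^{-3k}\frac{(Cd\sqrt N)^{N-k}}{(N-k)!}\le\frac{2(C\tau d\sqrt N)^N}{N!}\le e^{-N}.$$
After the replacement, the terms of order zero are $E\phi(S)$ and $E\phi(\Gamma)$. For $1\le k<N$ put $x=(e/N^3)^k$. By (2.10),
$$E\big([\Theta]_kI\{[\Theta]_k>x\}\big)\le x\,E([\Theta]_k/x)^{N/k}\le xe^{-N}.$$
The terms of order $k$ on the left therefore total at most
$$\tau^kE\big([\Theta]_k\phi(S)\big)\le(e\tau/N^3)^k\big(E\phi(S)+e^{-N}\big).$$
The same argument applies on the right. Summing over $k$ gives
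$$|E\phi(S)-E\phi(\Gamma)|\le N^{-2}\big(E\phi(S)+E\phi(\Gamma)\big)+3e^{-N},$$
and (2.13) follows.

We now fix $\delta=1/(61A)$. For admissible $b$ put $h=\lceil T^{3\delta}\rceil\ge(\log n)^3$. All the preceding bounds are then available for every even $N$ with $\log n\le N\le2h^{20}$.

**PROOF OF PROPOSITION 1.** Take for $N$ the least even integer not below $20\log n$. A variable exceeds $e$ times its $L^N$ norm with probability at most $n^{-20}$.

Divide $\mathbb R$ into the *windows* $\Delta_l=[2lb,(2l+2)b)$. Put $\Delta_l^+=[(2l-1)b,(2l+3)b)$ and $\pi_l=P\{X\in\Delta_l^+\}$, so that $\sum_l\pi_l=2$. Call $\Delta_l$ *heavy* if $\pi_l\ge n^{-14}$ and *light* otherwise. Cut each heavy window into $h$ equal *cells*, with left endpoints $x_i$. There are at most $2n^{14}$ heavy windows and $2n^{15}$ cells. We show that, with probability $1-O(n^{-5})$,
$$|R_n(x)-S(g_{x_i})|\le h^{-1/2}\ \text{ on each cell }i,\qquad|R_n(x)|\le h^{-1/2}\ \text{ on all light windows}.\tag{2.14}$$

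For $q>1/\alpha$ we have $\|\bar H_{qn}\|_2\le C/\sqrt n$. Since
$$R_n(x)-S(g_x)=\sqrt{n/b}\sum_{1/\alpha<q\le p}c_q(g_x)\bar H_{qn},$$
(2.4) and hypercontractivity bound the $L^N$ norm of $\sup_x|R_n(x)-S(g_x)|$ by $C\sqrt b(\log n)^p\le C/h$. The oscillation of $S(g_x)$ over a cell is at most the integral of $b^{-1}|S(\dot g_x)|$ over that cell. By (2.12), this has $L^N$ norm at most $C\sqrt{\log n}/h$. A union bound gives the first half of (2.14).

Choose $k_0$ such that $|r(k)|\le1/3$ for $k\ge k_0$. If $\Delta_l^+$ contains more than $k_0$ observations, then two of them have indices at least $k_0$ apart. By (2.2), the probability that this happens for some light window is at most $n^2\sum_{\text{light}}\pi_l^{3/2}\le2n^{-5}$. On light windows we also have $|c_q(g_x)|\le Cn^{-7}$ for $0\le q\le p$. Moreover $\max_{1\le q\le p}|\bar H_{qn}|\le n^6$ with probability $1-O(n^{-12})$. Off the exceptional events, $|R_n|\le C/\sqrt{nb}$ on all light windows. This completes the proof of (2.14).

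Finally, $\Sigma(g_x,g_x)\le\kappa_2^2\|f\|$. By (2.12), with probability at least $1-2n^{-5}$,
$$\max_i|S(g_{x_i})|\le2e\kappa_2\sqrt{\|f\|N}.$$
Since $2e\sqrt{20}<25$, the proposition follows. □

**PROOF OF THEOREM 1.** (a) By the stochastic Fubini theorem, $W_n$ is locally absolutely continuous, and $bW_n'$ is defined like $W_n$ with $K'$ in place of $K$. For $x\in\Delta_l$, both $W_n(x)$ and $bW_n'(x)$ are normal with variance at most $C\pi_l/b\le C$. The oscillations over cells are therefore bounded as in the preceding proof, and
$$\Big\|\sup_{\Delta_l}|W_n|\Big\|_4\le C\sqrt{\pi_l/b}.\tag{2.15}$$
The fourth powers of these bounds sum to $O(n^{-12})$ over the light windows. Thus (2.14) holds, with probability $1-O(n^{-5})$, also when $R_n(x)$ and $S(g_{x_i})$ are replaced by $W_n(x)$ and $W_n(x_i)$.

Next we construct a smoothing density from a classical infinite product. The entire function
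$$\psi_0(z)=\prod_{l\ge1}\Big(\frac{\sin(z/l^2)}{z/l^2}\Big)^2$$
is nonnegative on $\mathbb R$. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, it satisfies $|\psi_0(x+iy)|\le C\exp(4|y|-|x|^{1/2})$. Let $\psi$ be the probability density proportional to the convolution of $\psi_0$ with $\exp(-|x|^{1/3})$. It is entire, and the subadditivity of $|x|^{1/3}$ gives
$$\psi(x)\ge C^{-1}\exp(-|x|^{1/3}),\qquad|\psi(x+iy)|\le C\exp(4|y|-|x|^{1/3}).$$
Cauchy's estimate on a circle of radius $k$ now shows that $|\psi^{(k)}|\le C_1^k\psi$ on $\mathbb R$ for all $k\ge1$.

Let the $\chi_i$ be independent with density $\psi$, and independent of everything else. Put
$$S_i^*=S(g_{x_i})+\chi_i/h^2,\qquad W_i^*=W_n(x_i)+\chi_i/h^2.$$
Since $h\ge(\log n)^3$, we have $\max_i|\chi_i|/h^2\le h^{-1/2}$ with probability $1-O(n^{-5})$.

Let $u_i,v_i\in[-\infty,\infty]$ be $\mathscr F_n$-measurable. Say that a heavy window *fails* for $S^*$ if $S_i^*\notin[u_i,v_i]$ for one of its cells, and likewise for $W^*$. We claim that for every $\mathcal E\in\mathscr F_n$,
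$$\big|P(\mathcal E,\text{ no window fails for }S^*)-P(\mathcal E,\text{ no window fails for }W^*)\big|\le Ch^{-1/2}.\tag{2.16}$$

Let $p_l$ be the conditional probability, given $\mathscr F_n$, that $\Delta_l$ fails for $W^*$. Go through the heavy windows from left to right, and *retain* them up to and including the first one at which the sum of the $p_l$ exceeds $\log h$. Let $\mathcal E_1\in\mathscr F_n$ be the event that such a window exists. Off $\mathcal E_1$, retain all heavy windows. Let $\nu$ and $\nu'$ count the retained windows that fail for $S^*$ and for $W^*$, respectively.

Given $\mathscr F_n$, the failures for $W^*$ are independent among even $l$, because the corresponding $\Delta_l^+$ are disjoint. The same holds among odd $l$. The retained $p_l$ sum to at most $1+\log h$, so the Cauchy–Schwarz inequality gives
$$\sum_{k\ge0}2^kE\binom{\nu'}k=E3^{\nu'}\le E\prod_{\text{retained}}(1+8p_l)^{1/2}\le e^4h^4.\tag{2.17}$$
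On $\mathcal E_1$, the retained $p_l$ of one parity sum to at least $\frac12\log h$. Hence $P(\mathcal E_1,\nu'=0)\le h^{-1/2}$.

Now take $N=2h^{20}$. Fix $\mathcal E'\in\mathscr F_n$ and $k$ heavy windows, $1\le k\le h$, which have $d=kh$ cells in all. For $s\in\mathbb R^d$, consider the probability, over the $\chi_i$ alone, that all $k$ windows fail for $(s_i+\chi_i/h^2)$. Let $\phi(s)$ be this probability times the indicator that $\mathcal E'$ occurs and all $k$ windows are retained. Differentiating the density of the noise shows that $\phi$ meets the conditions of (2.13) with $\tau=C_1h^2$. The vector of the corresponding $W_n(x_i)$ may serve as $\Gamma$. Summing (2.13) over all choices of the $k$ windows, we obtain
$$\Big|E\,I_{\mathcal E'}\binom\nu k-E\,I_{\mathcal E'}\binom{\nu'}k\Big|\le\frac1NE\binom{\nu'}k+4(2n^{14})^ke^{-N}.$$
Bonferroni's inequality states that
$$\Big|I\{\nu=0\}-\sum_{k<h}(-1)^k\binom\nu k\Big|\le\binom\nu h.$$
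Applying it to $\nu$ and $\nu'$ and using (2.17), we get
$$|P(\mathcal E',\nu=0)-P(\mathcal E',\nu'=0)|\le Ch^4(N^{-1}+2^{-h})+Ch(2n^{14})^he^{-N}\le C/h.$$
The choice $\mathcal E'=\mathcal E\setminus\mathcal E_1$ handles the part of (2.16) off $\mathcal E_1$. The choice $\mathcal E'=\mathcal E_1$ shows that the part of each probability on $\mathcal E_1$ is at most $h^{-1/2}+C/h$. This proves (2.16).

Given an $\mathscr F_n$-band, put
$$u_i=\sup_{\text{cell }i}u-2h^{-1/2},\qquad v_i=\inf_{\text{cell }i}v+2h^{-1/2}.$$
Let $\mathcal E$ be the event that $u\le h^{-1/2}$ and $v\ge-h^{-1/2}$ on all light windows. Apart from an event of probability $O(n^{-5})$, if $u\le R_n\le v$, then $\mathcal E$ occurs and no window fails for $S^*$. Apart from another such event, if $\mathcal E$ occurs and no window fails for $W^*$, then $u-4h^{-1/2}\le W_n\le v+4h^{-1/2}$. Since $h^{-1/2}\le T^{-3\delta/2}$, (2.16) gives one inequality in (1.3). Interchanging the two processes gives the other.

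(b) By definition,
$$D_n=\beta_n+J'_{mn}Y_{mn}+\varrho_n+\lambda_nR_n,\qquad\varrho_n=a_n^{-1}\sum_{m<q\le1/\alpha}J'_{qn}\bar H_{qn}.\tag{2.18}$$
By (2.4),
$$\|\varrho_n\|\le\varrho_n^*:=C(\log n)^{p/2}a_n^{-1}\sum_{m<q\le1/\alpha}|\bar H_{qn}|,$$
and $\varrho_n^*$ does not depend on $b$. For $q\alpha\le1$ we have $\|\bar H_{qn}\|_2\le n^{-q\alpha/2+o(1)}$, so $\|\varrho_n^*\|_2\le n^{-\alpha/2+o(1)}$. Hypercontractivity and the Borel–Cantelli lemma give $\varrho_n^*\to0$ almost surely. Also $J'_{mn}=K_b*J_m'\to J_m'$ uniformly.

We next show that $Y_n'=E(Y_{mn}\mid\mathscr F_n)$ satisfies
$$E(Y_{mn}-Y_n')^2\to0.\tag{2.19}$$
Let $\mu$ be the spectral measure of $\{Z_j\}$. Let $\mu_n$ be the first marginal of the probability measure proportional to
$$\Big|\sum_{j=1}^ne^{ij(\omega_1+\dots+\omega_m)}\Big|^2\mu(d\omega_1)\cdots\mu(d\omega_m).$$
The variables $E(H_m(Z_j)\mid\mathscr F_n)$ have covariances $m!(EV_iV_j)^m$. Hence $E(Y_n')^2/EY_{mn}^2$ is the mass that this probability measure gives to $[-n^{-1/2},n^{-1/2}]^m$. The left side of (2.19) is thus at most $m\,\mu_n\{|\omega|>n^{-1/2}\}$. Now
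$$\int e^{il\omega}\,d\mu_n=\frac{\sum_{|k|<n}(n-|k|)\,r(k+l)\,r(k)^{m-1}}{\sum_{|k|<n}(n-|k|)\,r(k)^m}.$$
This tends to 1 uniformly in $1\le l\le n^{3/4}$. Indeed, the denominator is $n^{2-m\alpha+o(1)}$. By Hölder's inequality, the terms with $|k|\le n^{7/8}$ contribute at most $n^{1+7(1-m\alpha)/8+o(1)}$ to either sum. For the other terms, $r(k)>0$ and $r(k+l)/r(k)\to1$ uniformly. The average of $e^{il\omega}$ over these $l$ has modulus at most 1, and it is $O(n^{-1/4})$ for $n^{-1/2}<|\omega|\le\pi$. Therefore $\mu_n\{|\omega|>n^{-1/2}\}\to0$, and (2.19) follows.

Consequently there are $\varepsilon_n'\to0$ with
$$P\{\|D_n-\beta_n-J_m'Y_n'-\lambda_nR_n\|>\varepsilon_n'\}\le\varepsilon_n'.$$
A deterministic band, shifted by $\beta_n+J_m'Y_n'$ and divided by $\lambda_n$, is an $\mathscr F_n$-band. Part (a) therefore gives (1.4) with $Y_n'$ in place of $Y_m$. The variable $Y_n'$ is independent of $W$ and converges in distribution to $Y_m$. A quantile coupling of $Y_n'$ and $Y_m$, independent of $W$, completes the proof. □

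**PROOF OF THEOREM 2.** Put $t_n=\sqrt{2\log(1/b)}$ and $\sigma_l^2=\sup_{\Delta_l}\operatorname{Var}W_n\le C\pi_l/b$. By (2.15), $E\sup_{\Delta_l}|W_n|\le C$. The Gaussian concentration inequality [Adler and Taylor (2007), Theorem 2.1.1] bounds the probability that this supremum exceeds its mean by $x>0$ by $\exp(-x^2/(2\sigma_l^2))$. Hence, for $\varepsilon>0$,
$$P\Big\{\sup_{\Delta_l}|W_n|>C+(\sigma_l+\varepsilon)t_n\Big\}\le b\exp\Big(-\frac{\varepsilon^2t_n^2}{2\sigma_l^2}\Big)\le\frac{C\pi_l}{\varepsilon^2t_n^2}.$$
The sum over $l$ tends to zero. By the uniform continuity of $f$, it follows that
$$\sup_x\big(|W_n(x)|/t_n-\kappa_2\sqrt{f(x)}\big)_+\to_P0.$$

In the other direction, the variables $W_n(2lb)$ are independent and normal, with variances $\kappa_2^2f(2lb)+o(1)$. Any fixed neighborhood of a point $x_0$ contains at least a constant times $1/b$ of the points $2lb$. So the suprema of both $W_n/t_n$ and $-W_n/t_n$ over that neighborhood are at least $\kappa_2\sqrt{f(x_0)}-o_P(1)$. The two bounds show that, for bounded continuous $F$ and $\gamma\ge0$,
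$$\|F+\gamma W_n/t_n\|\to_P\sup_x\big\{|F(x)|+\gamma\kappa_2\sqrt{f(x)}\big\}.\tag{2.20}$$
Part (a) follows from (1.4) with constant bands, on conditioning on $Y_m$ and using (2.20).

For (b), the second condition in (1.5) says that $\lambda_n^2\log n\to0$. This is equivalent to $\gamma_n\to0$. Indeed, both quantities tend to zero along the $n$ with $b_n\ge n^{-(1-m\alpha)/2}$, and along the other $n$, $\log(1/b_n)$ is of exact order $\log n$. If (1.5) holds, Proposition 1 and the Borel–Cantelli lemma give $\lambda_n\|R_n\|\to0$ almost surely. Then (2.18) yields both the almost sure assertion and (1.1).

Conversely, assume (1.1), and suppose that $\gamma_n\ge\gamma_0>0$ along a subsequence. Fix $0<\varepsilon<\gamma_0\kappa_2\|f\|^{1/2}$. Both $D_n$ and $J'_{mn}Y_{mn}+\varrho_n$ are tight, so $\beta_n+\lambda_nR_n$ is tight by (2.18). With probability at least $1/2$, therefore, $\lambda_nR_n$ lies in one of a fixed number of balls of radius $\varepsilon$, whose centers are deterministic but may depend on $n$.

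Each ball is a band. By Anderson's (1955) inequality, translating a ball away from the origin cannot increase its probability under a centered Gaussian law. By (1.3), each of the balls thus has probability at most
$$P\{\|W_n\|\le\varepsilon t_n/\gamma_0+1\}+T^{-\delta}$$
along the subsequence. This tends to zero by (2.20), a contradiction. Hence $\gamma_n\to0$.

It now follows from (2.18) and Proposition 1 that $\|D_n-\beta_n-J_m'Y_{mn}\|\to_P0$. By (1.1), the distance from $D_n$ to the line spanned by $J_m'$ tends to zero in probability. So $\|\beta_n-\theta_nJ_m'\|\to0$ for some numbers $\theta_n$. Evaluating at a point where $J_m'\ne0$ gives $Y_{mn}+\theta_n\to_{\mathscr D}Y_m$. This forces $\theta_n\to0$, and so $\|\beta_n\|\to0$. □

**PROOF OF THEOREM 3.** By Theorem 2(b), the given sequence $b_n$ satisfies (1.5). We first show that it may be taken in $\mathscr B_n$.

By the Weierstrass theorem, there is a least $\ell\ge1$ with $\int s^\ell K(s)\,ds\ne0$. Since $f$ is not a polynomial, there is a smooth, compactly supported $F$ with $\int fF^{(\ell)}\ne0$. By Taylor's formula, $\int F\,(K_b*f-f)$ is asymptotic to a nonzero multiple of $b^\ell$ as $b\to0$. Hence $\|\beta_n\|\to0$ implies $b_n^\ell=o(a_n)$. The second condition in (1.5) gives $nb_n\ge n^{m\alpha/2}$ for large $n$. So $b_n$ is eventually within $n^{-3}$ of a point of $\mathscr B_n$. Moving it there changes $K_{b_n}$, and therefore $f_n$ and $Ef_n$, by $O(1/n)=o(a_n)$ uniformly. We may thus assume that $b=b_n\in\mathscr B_n$.

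The identity $K_b*f_{n,b'}=K_{b'}*f_{n,b}$ gives the Goldenshluger–Lepski inequality
$$\|f_{n,\hat b_n}-f_{n,b}\|\le\|K_b*f_{n,\hat b_n}-f_{n,\hat b_n}\|+\|K_{\hat b_n}*f_{n,b}-f_{n,b}\|\le\Psi(b)+\Psi(\hat b_n)\le2\Psi(b).$$
It remains to prove that $\Psi(b)=o_P(a_n)$.

For large $n$, the bandwidth $1/\sqrt n$ and all of the at most $n^3$ elements of $\mathscr B_n$ are admissible. Showing the bandwidth in the notation, we can write (2.18) as
$$f_{n,b'}=K_{b'}*(f+a_nY_{mn}J_m')+a_n\varrho_{n,b'}+R_{n,b'}/\sqrt{nb'}.$$
With Proposition 1, this gives $\|f_{n,1/\sqrt n}\|\to_P\|f\|$. By the same proposition and a union bound, with probability tending to one,
$$(1+\kappa_1)\|R_{n,b'}\|/\sqrt{nb'}\le w(b')\quad\text{for all }b'\in\mathscr B_n.$$
On this event,
$$\Psi(b)/a_n\le w(b)/a_n+\kappa_1\|\beta_n\|+\kappa_1|Y_{mn}|\,\|K_b*J_m'-J_m'\|+(1+\kappa_1)\varrho_n^*.$$
The first two terms tend to zero in probability by (1.5). The third does so by the uniform continuity of $J_m'$, and the last tends to zero almost surely. □
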